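# Implicit Preconditioning by Momentum Feedback: A Condition-Free Leading Rate for Musec and a Separation from Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Musec clips the singular values of its momentum and stores the clipped matrix as its next state. We show that this feedback preconditions the gradient, although the method keeps no second-moment statistics. The preconditioner is the inverse of an explicit operator $\mathcal K$ that is within a factor of two of $U\mapsto LU+UR$, where $L$ and $R$ are the row and column covariances of the gradient noise.

We consider smooth nonconvex objectives and state-dependent noise with bounded fourth moments. We assume that $\mathcal K$ is Lipschitz and uniformly invertible, and that the noise satisfies a nondegeneracy condition with constant $\nu>0$. Then $N$ suitably tuned steps of Musec give an average gradient, measured in the $\mathcal K^{-1}$-norm, of at most
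$$5\nu^{-1/2}(\ell\Delta_f/N)^{1/4}+O(N^{-5/18}).$$
Here $\ell$ is the smoothness relative to $\mathcal K$ and $\Delta_f$ bounds the initial gap. Given $\ell$ and $\nu$, the dimension and the conditioning of the noise enter only the remainder.

Removing the feedback destroys this guarantee. For noise of condition number $\kappa$, Muon, SPECTRA and momentum SGD need $\Omega(\sqrt\kappa)$ times as many samples in the worst case as the accuracy tends to zero. This holds for all constant learning rates and thresholds, and all constant momentum parameters $\beta\ge(\log N)/N$.

## 1 Introduction

Matrix optimizers usually obtain their geometry in one of two ways. K-FAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018) store second moments and apply an inverse or an inverse root. Muon (Jordan et al., 2024) stores one momentum matrix and transforms its singular values before each step.

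Musec (Liu et al., 2026) appears to belong to the second family, since it clips the singular values at a threshold $D$. SPECTRA (Jiang et al., 2026) uses the same operation. The two differ in one respect: Musec writes the clipped matrix back into the buffer. Liu et al. argue that this gives better control of the trajectory, and they prove a Goldstein stationarity bound. That bound depends on the noise only through its overall size and does not identify what the feedback contributes.

A scalar heuristic suggests an answer. Suppose that the gradient has a small mean $g$ and variance $\sigma^2$. The sign of a linear momentum buffer then has mean proportional to $g/\sigma$. A buffer that is clipped in place behaves instead like a reflected Brownian motion. Its stationary density is exponential with rate proportional to $g/\sigma^2$ (Harrison, 1985). So feedback should divide by the variance, as a natural-gradient method does.

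For matrices, the buffer is reflected in the spectral-norm ball. Under anisotropic noise this process is generally not reversible, and we have no formula for its stationary law. We avoid the stationary law by observing that the Newton–Schulz cubic $3Y-YY^\top Y$ solves the relevant Poisson equation exactly, for every noise covariance. Our contributions are as follows.

- **The implicit preconditioner.** For small gradients and long momentum with active clipping, the mean update of Musec is $(D^2/\beta)\mathcal K^{-1}\bar{\mathcal S}\nabla f$ up to a controlled error, where $0\preceq\bar{\mathcal S}\preceq3$ (Proposition 4.2).
- **A condition-free leading rate.** Under the smoothness, moment and nondegeneracy Assumptions 3.1–3.3, Musec satisfies the bound in the abstract (Theorem 4.4 and Corollary 4.5). The noise need not be Gaussian, symmetric or of Kronecker form. Given $\ell$ and $\Delta_f$, the tuning uses no information about it.
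- **A separation.** Among methods with constant parameters and $\beta\ge(\log N)/N$, those that transform only the output of a linear buffer asymptotically lose a factor $\sqrt\kappa$ in sample complexity (Theorem 5.1). This covers every nondecreasing singular-value map $h$ for which $h(x)/x$ is nonincreasing.

Our results concern hard clipping and smooth objectives. They do not cover Soft Musec or the nonsmooth setting of Liu et al.

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 derives the preconditioner and the rate. Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Matrix-Aware Optimizers.** Smooth analyses of Muon bound the gradient in a fixed norm, usually the nuclear norm (Kovalev, 2025; Shen et al., 2025). Tao et al. (2026) separate Muon from SGD in complexity. Nonsmooth guarantees appear in Li & Tsuchiya (2026) and Lai et al. (2026). Clipping of the output is studied by Jiang et al. (2026) and Yi (2026), and clipping with feedback by Liu et al. (2026), which is the closest work. To our knowledge, none of these obtains an inverse-covariance guarantee or separates the two forms of clipping.

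**Natural Gradients and Adaptive Friction.** Natural-gradient methods (Amari, 1998; Martens & Grosse, 2015) and adaptive methods without square roots (Lin et al., 2024) invert an explicitly formed matrix. Our operator is built from the noise covariance, which agrees with the Fisher matrix only under further modelling assumptions (Kunstner et al., 2019). Stochastic thermostats (Jones & Leimkuhler, 2011; Ding et al., 2014) match friction to noise through an additional state variable. In Musec, the boundary of the spectral ball plays this role.

**Proof Techniques.** We use correctors from Poisson equations (Benveniste et al., 1990), Bochner's device of applying a generator to a squared gradient (Bakry et al., 2014), and synchronous coupling of reflected processes (Tanaka, 1979). What is new is the pair of explicit polynomial correctors on the spectral ball, and what follows from them.

## 3 Preliminaries and Background

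### 3.1 Notations

Matrices lie in $\mathbb R^{m\times n}$, and $r=\min(m,n)$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Adjoints and the order $\preceq$ refer to the Frobenius inner product. Let $\mathcal B=\{Y:\|Y\|_2\le1\}$. The Frobenius projection $\Pi$ onto $\mathcal B$ replaces each singular value $x$ by $\min(x,1)$.

### 3.2 Problem Formulation

We minimize $f$ using an unbiased oracle $G(W;\xi)=\nabla f(W)+Z$, with a fresh sample $\xi$ at each step. The law of $Z$ may depend on $W$. Let $L=\mathbb E[ZZ^\top]$ and $R=\mathbb E[Z^\top Z]$, and define the self-adjoint operators
$$\mathcal K^0_W(U)=LU+UR,\qquad \mathcal C_W(U)=\mathbb E[ZU^\top Z],\qquad \mathcal K_W=\mathcal K^0_W+\mathcal C_W .$$
We drop $W$ when it is clear. Expanding squares gives
$$\mathbb E\big[\|ZU^\top\mp UZ^\top\|_F^2+\|Z^\top U\mp U^\top Z\|_F^2\big]=2\langle U,(\mathcal K^0\mp2\mathcal C)U\rangle. \tag{1}$$
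Hence $-\mathcal K^0\preceq2\mathcal C\preceq\mathcal K^0$ and $\frac12\mathcal K^0\preceq\mathcal K\preceq\frac32\mathcal K^0$ for every noise law.

**Assumption 3.1.** There are $\sigma,\lambda>0$ with $\mathbb E\|Z\|_F^4\le\sigma^4$ and $\mathcal K_W\succeq\lambda$ for all $W$. The map $W\mapsto\mathcal K_W$ is Lipschitz.

**Assumption 3.2.** There is $\nu\in(0,1]$ with $2\mathcal C_W\preceq(1-\nu)\mathcal K_W^0$ for all $W$.

By (1), this always holds with $\nu=0$. At a given $W$, it holds with some $\nu>0$ unless a nonzero $U$ makes both $ZU^\top$ and $Z^\top U$ symmetric almost surely.

**Assumption 3.3.** The function $f$ is $C^2$ with bounded Hessian, and $f(W_0)-\inf f\le\Delta_f$. For all $W$ and $V$,
$$\|\mathcal K_W^{-1}\nabla^2f(W)[V]\|_*\le\ell\|V\|_2 .$$
Here $\ell$ and $\Delta_f$ are positive constants.

**Example.** Suppose that $\mathbb E[Z_{ij}Z_{kl}]=A_{ik}B_{jl}$ with fixed $A,B\succ0$. Let $\varrho=\operatorname{tr}A/\|A\|_2+\operatorname{tr}B/\|B\|_2$ be the sum of the two effective ranks. In the eigenbases of $A$ and $B$, the operators $\mathcal C$ and $\mathcal K^0$ multiply entry $(i,j)$ by $a_ib_j$ and by $a_i\operatorname{tr}B+b_j\operatorname{tr}A\ge\varrho a_ib_j$. So $\nu=1-2/\varrho$ works whenever $\varrho>2$.

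If the Hessian equals the covariance, $\nabla^2f[V]=AVB$, then $\ell=r/(1+\varrho)$ works. Neither constant deteriorates as the small eigenvalues of $A$ and $B$ tend to zero, provided $\varrho$ stays away from $2$.

We measure progress by
$$\mathrm{Err}_N=\frac1N\sum_{t=0}^{N-1}\mathbb E[\omega_t],\qquad \omega_t=\big\langle\nabla f(W_t),\mathcal K_{W_t}^{-1}\nabla f(W_t)\big\rangle^{1/2}.$$
This criterion controls the usual one. Indeed, $\langle V,\mathcal KV\rangle\le3\sigma^2$ on $\mathcal B$, so $\|\nabla f(W_t)\|_*\le\sqrt3\sigma\omega_t$.

### 3.3 Spectral Optimizers With and Without Feedback

Write $G_t=G(W_t;\xi_t)$. As in Liu et al. (2026), $\beta$ is the weight of the new gradient. **Musec** starts from $\widehat M_0=G_0$ and iterates
$$\widehat M_t=(1-\beta)M_{t-1}+\beta G_t,\qquad M_t=D\,\Pi(\widehat M_t/D),\qquad W_{t+1}=W_t-\eta M_t .$$
With $X_t=M_t/D$, $a=\beta/D$ and $\gamma=\eta D$, this becomes
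$$X_t=\Pi\big((1-\beta)X_{t-1}+aG_t\big),\qquad W_{t+1}=W_t-\gamma X_t. \tag{2}$$

**Definition 3.4.** An *output-only method* sets $M_0=G_0$ and $M_t=(1-\beta)M_{t-1}+\beta G_t$. It subtracts from $W_t$ the matrix obtained by applying a function $h$ to the singular values of $M_t$. We require that $h(0)=0$, that $h$ is nondecreasing, and that $h(x)/x$ is nonincreasing on $(0,\infty)$.

Examples, all without weight decay, are:

- momentum SGD, with $h(x)=\eta x$;
- Muon with the exact polar factor, with $h(x)=\eta\mathbf 1_{x>0}$;
- SPECTRA applied to momentum SGD, with $h(x)=\eta\min(x,D)$ or $h(x)=\eta Dx/\sqrt{x^2+D^2}$.

## 4 Methodology

### 4.1 Musec as Implicit Preconditioning

For a polynomial $P$ on $\mathbb R^{m\times n}$, define the noise generator
$$\mathcal AP(Y)=\tfrac12\mathbb E\big[\nabla^2P(Y)[Z,Z]\big].$$
Call $P$ *outward* if $\langle\nabla P(Y),uv^\top\rangle\ge0$ whenever $Y\in\mathcal B$ and $(u,v)$ is a singular pair of $Y$ with singular value one. To first order, clipping cannot increase an outward polynomial. We use
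$$F(Y)=3Y-YY^\top Y,\qquad \mathcal S_YU=3U-UY^\top Y-YU^\top Y-YY^\top U,$$
$$P_U(Y)=-\tfrac12\|\mathcal S_YU\|_F^2-\tfrac14\|YU^\top-UY^\top\|_F^2-\tfrac14\|Y^\top U-U^\top Y\|_F^2 .$$
The operator $\mathcal S_Y$ is the derivative of $F$ at $Y$.

**Lemma 4.1.** For every $U$ and every $Y\in\mathcal B$, the following hold.

1. The operator $\mathcal S_Y$ is self-adjoint with $0\preceq\mathcal S_Y\preceq3$, and $\|F(Y)\|_2\le2$.
2. Both $\langle U,F\rangle$ and $-\langle U,F\rangle$ are outward, and $\mathcal A\langle U,F\rangle(Y)=-\langle\mathcal KU,Y\rangle$.
3. The polynomial $P_U$ is outward. Under Assumption 3.2,
$$\mathcal AP_U(Y)\le\langle\mathcal S_YU,\mathcal KU\rangle-\tfrac\nu3\langle U,\mathcal KU\rangle .$$

Part 2 says that clipping leaves $F$ unchanged to first order, while noise changes it at a rate linear in $Y$. This determines the mean update.

**Proposition 4.2.** Drive the Musec buffer by i.i.d. gradients $G_t=g+Z_t$, where $\mathbb EZ_t=0$ and $\mathbb E\|Z_t\|_F^4\le\sigma^4$. Suppose that $\|g\|_F\le a\le1$ and $\beta\le a^{8/3}$. Let $\bar M$ and $\bar{\mathcal S}$ be the averages of $\mathbb E M_t$ and $\mathbb E\mathcal S_{X_t}$ over $0\le t<T$. Then
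$$\Big\|\frac{\beta}{D^2}\mathcal K\bar M-\bar{\mathcal S}g\Big\|_F\le C\Big(a^{5/3}+\frac1{aT}\Big),$$
where $C$ depends only on $m,n,\sigma$.

Two obstacles separate this identity from a convergence theorem. First, $\mathcal K^{-1}$ and $\bar{\mathcal S}$ need not commute, so their product is not obviously a descent operator. Part 3 of Lemma 4.1 supplies the missing positivity. Second, the identity concerns small gradients. We handle large ones by comparison with an auxiliary buffer that receives a damped gradient and the same noise.

### 4.2 Convergence Analysis

Fix $\zeta>0$ and choose
$$0<\beta\le N^{-4/9},\qquad D=\beta N^{1/6},\qquad \eta=\frac{\zeta\beta}{D^2\sqrt N}. \tag{3}$$
One such choice is $\beta=N^{-1/2}$, $D=N^{-1/3}$ and $\eta=\zeta N^{-1/3}$.

In this subsection, $C$ and the meaning of "large $N$" depend only on $m$, $n$, $\zeta$ and the constants in Assumptions 3.1–3.3. These include the Hessian bound and the Lipschitz constant of $\mathcal K$.

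**Lemma 4.3.** Suppose that Assumptions 3.1–3.3 and (3) hold. There is $c_0\in(0,1]$, depending only on $m,n,\nu,\lambda$, such that the weights
$$\theta_t=\tfrac12\min\big\{1,\;c_0N^{-1/6}/\|\nabla f(W_t)\|_F\big\}$$
satisfy, for large $N$,
$$\frac{\nu}{4N}\sum_{t=1}^N\mathbb E[\theta_t\omega_t^2]\le\frac{\Delta_f/\zeta+2\ell\zeta}{\sqrt N}+\frac{CN^{-5/18}}{N}\sum_{t=1}^N\mathbb E[\omega_t]+CN^{-11/18}.$$

Removing the weights gives our main result.

**Theorem 4.4.** Under Assumptions 3.1–3.3, Musec with the parameters (3) satisfies
$$\mathrm{Err}_N\le\sqrt{\frac8\nu\Big(\frac{\Delta_f}{\zeta}+2\ell\zeta\Big)}\;N^{-1/4}+CN^{-5/18}.$$

Setting $\zeta=\sqrt{\Delta_f/(2\ell)}$ minimizes the leading term.

**Corollary 4.5.** Under the same assumptions and with this value of $\zeta$,
$$\mathrm{Err}_N\le\Big(\frac{512\,\ell\Delta_f}{\nu^2N}\Big)^{1/4}+CN^{-5/18}.$$
In particular, as $\epsilon\to0$ with the problem constants fixed, $(512+o(1))\,\ell\Delta_f\nu^{-2}\epsilon^{-4}$ samples suffice for $\mathrm{Err}_N\le\epsilon$.

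**Remark 4.6.** The effective step size of the preconditioned iteration is $\eta D^2/\beta$. Multiplying $\eta$ by a fixed factor $k$ changes the leading bound by at most $\max(k,1/k)^{1/2}$, whatever the conditioning. The constant $C$ does depend on the dimension and on $\lambda$, so the leading term dominates only after a problem-dependent number of steps.

## 5 A Lower Bound Without Feedback

Fix $\kappa\ge1$ and let $W\in\mathbb R^{2\times8}$. The noise is
$$Z=\begin{pmatrix}z^\top&0\\0&\kappa^{-1/2}z'^\top\end{pmatrix}, \tag{4}$$
where $z$ and $z'$ are independent standard Gaussian vectors in $\mathbb R^4$. Both $L$ and $R$ have condition number $\kappa$.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. For every $\kappa\ge1$ and $N\ge N_0(\kappa)$, there are two convex objectives that, with the noise (4) and $W_0=0$, satisfy Assumptions 3.1–3.3 with $\nu=3/5$ and $\ell=\Delta_f=1$. Moreover:

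1. Musec with the parameters (3) and $\zeta=1/\sqrt2$ has $\mathrm{Err}_N\le7N^{-1/4}$ on both objectives.
2. Every output-only method with $\beta\in[(\log N)/N,1]$ has $\mathrm{Err}_N\ge c\,\kappa^{1/8}N^{-1/4}$ on at least one of them. The pair $(\beta,h)$ may depend on $\kappa$ and $N$, but not on the iteration.

Thus output-only methods in this range need $\Omega(\sqrt\kappa\,\epsilon^{-4})$ samples as $\epsilon\to0$, whereas Musec needs $O(\epsilon^{-4})$. The comparison includes SPECTRA run with exactly Musec's parameters $\beta=N^{-1/2}$, $D$ and $\eta$. In that case feedback is the only difference between the algorithms.

## 6 Conclusion

Storing the clipped momentum changes the geometry of the optimizer. For smooth objectives and nondegenerate noise, it gives a guarantee in the inverse metric of the row and column noise covariances, using one buffer. Output-only methods with constant parameters and $\beta\ge(\log N)/N$ cannot match its leading term. Soft Musec, the degenerate case $\nu=0$, the sharp size of the remainder, and lower bounds for time-varying schedules remain open.

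# Appendix

Appendix A establishes the polynomial identities and the mean update. Appendix B proves the convergence rate. Appendix C proves the lower bound.

## A The Implicit Preconditioner

### A.1 Proof of Lemma 4.1

**Spectral and boundary properties.** These are unchanged if we pad $Y$ and $U$ with zeros or rotate both by the same left and right orthogonal matrices. So assume that $Y=\operatorname{diag}(y_i)$ is square, with $y_i\in[0,1]$. When a singular pair with singular value one is given, take it to be $(e_1,e_1)$. Differentiation along $uv^\top$ is then $\partial/\partial y_1$ at $y_1=1$.

Split $U=U^s+U^a$ into its symmetric and antisymmetric parts, and let $q(x,y)=3-x^2-xy-y^2$. Then
$$(\mathcal S_YU)_{ik}=q(y_i,y_k)U^s_{ik}+q(y_i,-y_k)U^a_{ik}.$$
Part 1 follows because $0\le q\le3$ on $[-1,1]^2$ and $0\le3y-y^3\le2$ on $[0,1]$. The derivative of $3y-y^3$ vanishes at one, so $\pm\langle U,F\rangle$ are outward.

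The $(i,k)$ entries of $YU^\top-UY^\top$ and $Y^\top U-U^\top Y$ are $(y_i-y_k)U^s_{ik}\mp(y_i+y_k)U^a_{ik}$. Therefore
$$-P_U(Y)=\sum_{i,k}\Big[\phi(y_i,y_k)(U^s_{ik})^2+\phi(y_i,-y_k)(U^a_{ik})^2\Big],\qquad \phi=\tfrac12q^2+\tfrac12(x-y)^2.$$
We have $\phi(x,y)=\phi(y,x)=\phi(-x,-y)$. Since $q(1,y)=(1-y)(2+y)$,
$$\partial_x\phi(1,y)=(1-y)\big(1-(2+y)^2\big)\le0\qquad\text{for }y\in[-1,1].$$
Every summand thus has a nonpositive derivative in $y_1$ at $y_1=1$. Hence $P_U$ is outward.

**Generator identities.** The part of $F(Y+Z)$ that is quadratic in $Z$ equals $-(ZZ^\top Y+YZ^\top Z+ZY^\top Z)$. Its mean is $-\mathcal KY$, which completes part 2.

In the same way, applying $\mathcal A$ entrywise to $Y\mapsto\mathcal S_YU$ gives $-\mathcal KU$. Writing $\partial_Z$ for the directional derivative in $Y$, the product rule yields
$$\mathcal A\big(\tfrac12\|\mathcal S_YU\|_F^2\big)=-\langle\mathcal S_YU,\mathcal KU\rangle+\tfrac12\mathbb E\|\partial_Z(\mathcal S_YU)\|_F^2\ge-\langle\mathcal S_YU,\mathcal KU\rangle.$$
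The other two terms of $-P_U$ are quadratic forms in $Y$. By (1) and Assumption 3.2, applying $\mathcal A$ to their sum gives
$$\tfrac12\langle U,(\mathcal K^0-2\mathcal C)U\rangle\ge\tfrac\nu2\langle U,\mathcal K^0U\rangle\ge\tfrac\nu3\langle U,\mathcal KU\rangle.$$
This proves part 3. ∎

### A.2 One Clipped Step

**Lemma A.1.** Let $0<a\le1$ and $Y\in\mathcal B$. Let $d$ be deterministic with $\|d\|_F\le(1+\sqrt r)a^2$, and let $Z$ be centered with $\mathbb E\|Z\|_F^4\le\sigma^4$. Put $Y^+=\Pi(Y+d+aZ)$.

There is $C_1=C_1(m,n)$ with the following property. If $P$ is an outward polynomial of degree at most four whose coefficients have absolute value at most $p$, then $\widetilde P=P+C_1pa^{2/3}\|\cdot\|_F^2$ satisfies
$$\mathbb E\widetilde P(Y^+)-\widetilde P(Y)\le\langle\nabla P(Y),d\rangle+a^2\mathcal AP(Y)+Cpa^{8/3},$$
where $C=C(m,n,\sigma)$.

*Proof.* Let $\Gamma=d+aZ$ and $\Lambda=Y+\Gamma-Y^+$. The matrix $\Lambda$ is a nonnegative combination of matrices $uv^\top$, taken over orthonormal singular pairs of $Y^+$ with singular value one. Consequently
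$$\langle\nabla P(Y^+),\Lambda\rangle\ge0,\qquad \|Y+\Gamma\|_F^2-\|Y^+\|_F^2\ge2\|\Lambda\|_*\ge\|\Lambda\|_F .$$
Also $\|\Lambda\|_F\le\|\Gamma\|_F$, because $Y\in\mathcal B$. Taylor expansion at $Y^+$ gives
$$P(Y^+)\le P(Y+\Gamma)+C_1p\big(\|\Lambda\|_F^2+\|\Lambda\|_F^4\big).$$
Using $x^2\le a^{2/3}x+a^{-4/3}x^4$ for $x\ge0$, we obtain
$$\widetilde P(Y^+)\le\widetilde P(Y+\Gamma)+2C_1pa^{-4/3}\|\Gamma\|_F^4 .$$
Now $\mathbb E\|\Gamma\|_F^4\le Ca^4$ and $\mathbb E\|Y+\Gamma\|_F^2-\|Y\|_F^2\le Ca^2$. Finally, Taylor expansion at $Y$ gives
$$\mathbb EP(Y+\Gamma)\le P(Y)+\langle\nabla P(Y),d\rangle+a^2\mathcal AP(Y)+Cpa^3.$$
These estimates together prove the claim. ∎

### A.3 Proof of Proposition 4.2

Fix $U$ with $\|U\|_F=1$. Apply Lemma A.1 conditionally at steps $t=1,\dots,T$, with $P=\pm\langle U,F\rangle$ and $d=ag-\beta X_{t-1}$. The term $-\beta X_{t-1}$ contributes $O(a^{8/3})$. Since $\widetilde P$ is bounded on $\mathcal B$, telescoping gives
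$$|\langle U,a\bar{\mathcal S}g-a^2\mathcal K\bar M/D\rangle|\le C(a^{8/3}+1/T).$$
Divide by $a$ and maximize over $U$. ∎

## B Convergence Analysis

### B.1 Proof of Lemma 4.3

Under (3), we have $a=N^{-1/6}$, $\gamma=\zeta N^{-2/3}$ and $\beta\le a^{8/3}$. For the analysis, continue the iteration through $t=N$. Write
$$g_t=\nabla f(W_t),\qquad Z_t=G_t-g_t,\qquad U_t=\mathcal K_{W_t}^{-1}g_t,\qquad \Sigma=\sum_{t=1}^N\|g_t\|_F .$$
The quantities $\omega_t$, $\|g_t\|_F$ and $\|U_t\|_F$ are comparable up to $C$, and $\|U_t\|_F^2\le\omega_t^2/\lambda$.

Choose $C_2=C_2(m,n)$ so that $\|\nabla P_U(Y)\|_F\le C_2\|U\|_F^2$ on $\mathcal B$. Set $c_0=\min\{1,\nu\lambda/(6C_2)\}$. Then $\theta_t\|g_t\|_F\le c_0a/2$.

**Step 1: Slowly varying quantities.** Since $\|X_t\|_2\le1$, we have $\|g_{t+1}-g_t\|_F\le C\gamma$. Smoothness and the gap bound give $\|g_0\|_F\le C$. Comparing $g_{N+1}$ with the preceding $\lceil1/\gamma\rceil$ gradients and averaging gives
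$$\|g_{N+1}\|_F\le C+\gamma\Sigma. \tag{5}$$

Because $\gamma=o(a)$, we have $\theta_{t+1}=\theta_t$ whenever $\|g_t\|_F\le c_0a/2$. Otherwise $|\theta_{t+1}-\theta_t|\le C\gamma/\|g_t\|_F$. In both cases,
$$|\theta_{t+1}-\theta_t|\cdot\max\{a^2,\|g_t\|_F^2\}\le C\gamma\|g_t\|_F. \tag{6}$$

Next, write
$$U_{t+1}-U_t=\mathcal K_{W_{t+1}}^{-1}(g_{t+1}-g_t)+\big(\mathcal K_{W_{t+1}}^{-1}-\mathcal K_{W_t}^{-1}\big)g_t .$$
Express $g_{t+1}-g_t$ as the integral of the Hessian along the step. On that segment $\mathcal K^{-1}$ varies by at most $C\gamma$. Assumption 3.3 therefore gives
$$\|U_{t+1}-U_t\|_*\le\ell\gamma+C\gamma(\|g_t\|_F+\gamma). \tag{7}$$

**Step 2: Comparison with an auxiliary buffer.** Smoothness gives $f(W_{t+1})\le f(W_t)-\gamma\langle g_t,X_t\rangle+C\gamma^2$. Hence
$$\sum_{t=1}^N\langle g_t,X_t\rangle\le\Delta_f/\gamma+C+CN\gamma. \tag{8}$$
Define $Y_0=X_0$ and
$$Y_t=\Pi\big((1-\beta)Y_{t-1}+a(\theta_tg_t+Z_t)\big).$$
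Let $V_t=X_t-Y_t$. Firm nonexpansiveness of $\Pi$ gives
$$\|V_t\|_F^2\le\big\langle V_t,(1-\beta)V_{t-1}+a(1-\theta_t)g_t\big\rangle,$$
and so
$$\langle g_t,V_t\rangle\ge\frac{\|V_t\|_F^2-\|V_{t-1}\|_F^2}{2a(1-\theta_t)}.$$
Sum by parts, using $V_0=0$, $\|V_t\|_F^2\le4r$, $\theta_t\le1/2$ and (6). This gives $\sum_{t=1}^N\langle g_t,V_t\rangle\ge-C\gamma a^{-3}\Sigma$.

A second summation by parts, together with (5), gives
$$\sum_{t=1}^N\langle g_t,Y_{t-1}-Y_t\rangle\le C(1+N\gamma+\gamma\Sigma).$$
Combining these two estimates with (8), we obtain the pathwise bound
$$\sum_{t=1}^N\langle g_t,Y_{t-1}\rangle\le\Delta_f/\gamma+C\big(1+N\gamma+\gamma a^{-3}\Sigma\big). \tag{9}$$

**Step 3: The corrector.** Let
$$Q_t(Y)=-\langle U_t,F(Y)\rangle+\frac{\theta_t}{a}P_{U_t}(Y).$$
This polynomial is outward and is determined before $\xi_t$ is drawn. Since $\theta_t\|g_t\|_F\le a$, its coefficients are bounded by $p_t=C_3\|g_t\|_F$ for a constant $C_3$. Let $\widetilde Q_t$ be the corresponding function from Lemma A.1.

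Put $Y=Y_{t-1}$. Lemma 4.1 gives
$$\langle\nabla Q_t(Y),a\theta_tg_t\rangle=-a\theta_t\langle\mathcal S_YU_t,g_t\rangle+\theta_t^2\langle\nabla P_{U_t}(Y),g_t\rangle,$$
$$a^2\mathcal AQ_t(Y)\le a^2\langle g_t,Y\rangle+a\theta_t\langle\mathcal S_YU_t,g_t\rangle-\tfrac\nu3a\theta_t\omega_t^2 .$$
The terms containing $\mathcal S_Y$ cancel when these are added. By the choice of $c_0$,
$$\theta_t^2\langle\nabla P_{U_t}(Y),g_t\rangle\le\frac{C_2c_0}{2\lambda}a\theta_t\omega_t^2\le\frac\nu{12}a\theta_t\omega_t^2 .$$
Apply Lemma A.1 with $d=a\theta_tg_t-\beta Y_{t-1}$, and absorb the $\beta$ term into the remainder. Writing $\mathbb E_t$ for expectation over $\xi_t$,
$$\mathbb E_t\widetilde Q_t(Y_t)-\widetilde Q_t(Y_{t-1})\le a^2\langle g_t,Y_{t-1}\rangle-\tfrac\nu4a\theta_t\omega_t^2+Ca^{8/3}\|g_t\|_F. \tag{10}$$

**Step 4: Variation of the corrector.** Fix $Y\in\mathcal B$. We bound the change of each of the three parts of $\widetilde Q_t(Y)$.

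- By (7) and $\|F(Y)\|_2\le2$, the first part changes by at most $2\ell\gamma+C\gamma(\|g_t\|_F+\gamma)$.
- For the second part, (6) gives $|\theta_{t+1}-\theta_t||P_{U_t}(Y)|\le C\gamma\|g_t\|_F$. Since $P_U$ is quadratic in $U$, (7) and $\theta_{t+1}\|g_{t+1}\|_F\le1$ give
$$\theta_{t+1}|P_{U_{t+1}}(Y)-P_{U_t}(Y)|\le C\gamma(1+\|g_t\|_F)\min\{1,\|g_t\|_F+\gamma\}\le C\gamma(\|g_t\|_F+\gamma).$$
- The added quadratic changes by at most $Ca^{2/3}\gamma$.

Since $\gamma^2/a\le Ca^{2/3}\gamma$, it follows that
$$\widetilde Q_{t+1}(Y)-\widetilde Q_t(Y)\le2\ell\gamma+C\frac\gamma a\|g_t\|_F+Ca^{2/3}\gamma. \tag{11}$$

**Step 5: Summation.** Add (10) and (11), the latter at $Y=Y_t$, and sum in expectation over $t=1,\dots,N$. By (5), the boundary terms are at most $C(1+\gamma\mathbb E\Sigma)$ in absolute value. Inserting (9) gives
$$\frac{\nu a}4\sum_{t=1}^N\mathbb E[\theta_t\omega_t^2]\le\frac{a^2\Delta_f}\gamma+2\ell\gamma N+C\Big(a^{8/3}+\frac\gamma a\Big)\mathbb E\Sigma+Ca^{2/3}\gamma N+C.$$
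Divide by $aN$, substitute the values of $a$ and $\gamma$, and use $\|g_t\|_F\le C\omega_t$. ∎

### B.2 Proof of Theorem 4.4 and Corollary 4.5

Let $x=\frac1N\sum_{t=1}^N\mathbb E\omega_t$ and $b^2=\frac8\nu(\Delta_f/\zeta+2\ell\zeta)N^{-1/2}$. We have $1/\theta_t\le2+CN^{1/6}\omega_t$. The Cauchy–Schwarz inequality and Lemma 4.3 give
$$x^2\le\big(1+CN^{1/6}x\big)\big(b^2+CN^{-5/18}x+CN^{-11/18}\big).$$
Expanding,
$$x^2\le b^2+CN^{-11/18}+CN^{-5/18}x+CN^{-1/9}x^2 .$$
For large $N$, this first shows that $x\le CN^{-1/4}$. The last term is then at most $CN^{-11/18}$, and solving the quadratic inequality gives $x\le b+CN^{-5/18}$.

Finally, $\mathrm{Err}_N\le x+\omega_0/N$. The remaining values of $N$ are covered by enlarging $C$, since $\omega_t\le C(1+t\gamma)$. For $\zeta=\sqrt{\Delta_f/(2\ell)}$ we have $b^4=512\,\ell\Delta_f/(\nu^2N)$, which is the corollary. ∎

## C Proof of Theorem 5.1

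In this appendix $c$ and $C$ denote absolute constants, and $|\cdot|$ is the Euclidean norm.

### C.1 The Two Objectives

Set $\epsilon=(c_*\sqrt\kappa/N)^{1/4}$, where the absolute constant $c_*$ is chosen last. We take $N$ large enough, depending on $\kappa$, that $\epsilon$ is as small as needed. Let $w=W_{1,1:4}$ and $y=W_{2,5}/\sqrt\kappa$, and put $y_*=1/(2\epsilon)$. Define
$$f_1(W)=\epsilon\sqrt{\epsilon^2+|w|^2},\qquad f_2(W)=\frac\epsilon2\Big(\sqrt{1+(y-y_*)^2}-(y-y_*)\Big).$$
Both functions are convex with initial gap at most one. In the variables $w$ and $y$, their gradients are bounded by $\epsilon$ and their Hessians by one.

For the noise (4), $\mathcal K^0$ and $\mathcal C$ act entrywise. Their multipliers are $5$ and $1$ on the first noisy block, and $5/\kappa$ and $1/\kappa$ on the second. On all other entries, $\mathcal C$ vanishes and the multiplier of $\mathcal K^0$ is at least $5/\kappa$.

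So the assumptions hold with $\nu=3/5$ and $\ell=\Delta_f=1$, and all their other constants depend only on $\kappa$. Part 1 of the theorem follows from Corollary 4.5. We also record that
$$\omega_t\ge c\epsilon\quad\text{on }f_1\text{ if }|w_t|\ge\epsilon,\qquad\omega_t\ge c\epsilon\quad\text{on }f_2\text{ if }y_t\le y_*. \tag{12}$$

Now fix an output-only method. The two rows of its momentum have disjoint supports, so their norms are its singular values. Each noisy block is therefore updated through the map $u(x)=h(|x|)x/|x|$ on $\mathbb R^4$, with $u(0)=0$. Put
$$s=\sqrt\beta,\qquad \rho=h(s)/s .$$
The conditions on $h$ imply, for $\xi>0$ and $x\ne0$,
$$\rho\min(\xi,s)\le h(\xi)\le\rho\max(\xi,s),\qquad |u(x')-u(x)|\le3\frac{h(|x|)}{|x|}|x'-x|. \tag{13}$$
For the second bound, note that $|h(|x'|)-h(|x|)|\le h(|x|)|x'-x|/|x|$, and that the unit vectors along $x$ and $x'$ differ by at most $2|x'-x|/|x|$.

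Let $\mu_0^0=z_0$ and $\mu_t^0=(1-\beta)\mu_{t-1}^0+\beta z_t$ be the momentum of standard Gaussian noise. Its coordinates have variance $v_t^2$, where
$$\beta/2\le v_t^2\le\beta+(1-\beta)^{2t}.$$
By (13) and the lower bound on $v_t$,
$$\mathbb E\big[h(|\mu_t^0|)/|\mu_t^0|\big]\le C\rho. \tag{14}$$

We show that the method fails on $f_2$ if $\rho\le K_2\epsilon^2$, and on $f_1$ if $\rho>K_2\epsilon^2$. The absolute constant $K_2$ is fixed in Section C.3, independently of $c_*$.

### C.2 Small Gain

Suppose that $\rho\le K_2\epsilon^2$ and run the method on $f_2$. The momentum of the second block is $\kappa^{-1/2}(\mu_t^0+d_t)$, where $\mu_t^0$ is built from the noise $z'$ and $|d_t|\le\epsilon$. Define
$$y_t^0=-\kappa^{-1/2}\sum_{k<t}\big[u(\kappa^{-1/2}\mu_k^0)\big]_1 .$$
Since $u$ is odd, $y_t^0$ has a symmetric law. Using (13), (14) and $h(\xi/\sqrt\kappa)\le h(\xi)$, we get
$$\mathbb E|y_t-y_t^0|\le C\kappa^{-1/2}N\epsilon\rho\le CK_2c_*/\epsilon .$$
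Choose $c_*$ so that this is at most $y_*/4$. Markov's inequality gives $\mathbb P(y_t\le y_*)\ge1/4$ for every $t<N$. By (12), $\mathrm{Err}_N\ge c\epsilon$.

### C.3 Large Gain

Suppose that $\rho>K_2\epsilon^2$ and run the method on $f_1$. Let $\mu_t$ be the momentum of the first block, so that $|\mu_t-\mu_t^0|\le\epsilon$. It suffices to find $\tau$ with
$$\sum_{t<N-\tau}\mathbb P\big(|w_{t+\tau}-w_t|>2\epsilon\big)\ge cN. \tag{15}$$
Indeed, each such event places one of its endpoints outside the $\epsilon$-ball, and (12) then gives $\mathrm{Err}_N\ge c\epsilon$. We distinguish two cases, using a large absolute constant $K_1$.

**Case 1: $\beta\ge K_1\epsilon^2$.** Let $\tau=\lceil1/(K_1\epsilon^2)\rceil$, so that $1/\beta\le\tau\le2/(K_1\epsilon^2)$. Fix $t\in[N/4,N/2]$. For large $N$, we have $v_k^2\in[\beta/2,2\beta]$ for all $k\ge t$. Define
$$S=\sum_{k=t}^{t+\tau-1}u(\mu_k^0),\qquad \Xi=\sum_{k=t}^{t+\tau-1}\mu_k^0 .$$

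The covariance of $\mu_j^0$ and $\mu_k^0$ is $c_{jk}I$, where $c_{jk}=(1-\beta)^{|j-k|}v^2_{\min(j,k)}$. Since $\tau\ge1/\beta$, we have $c\tau\le\sum_{j,k}c_{jk}\le C\tau$. In particular, $\mathbb E|\Xi|^4\le C\tau^2$.

By (13), $\mathbb E\langle u(\mu_j^0),\mu_j^0\rangle\ge c\rho\beta$. Since $\mathbb E[\mu_k^0\mid\mu_j^0]=c_{jk}\mu_j^0/v_j^2$, it follows that $\mathbb E\langle S,\Xi\rangle\ge c\rho\tau$.

Gebelein's inequality (1941), in its vector form, states the following. If two standard Gaussian vectors are jointly Gaussian with cross-covariance $\vartheta I$, then square-integrable functions of them have correlation at most $|\vartheta|$ in absolute value. The vectors $u(\mu_k^0)$ are centered, and $\mathbb E|u(\mu_k^0)|^2\le C\rho^2\beta$ by (13). Hence $\mathbb E|S|^2\le C\rho^2\tau$.

For any $\delta>0$, Hölder's inequality now gives
$$c\rho\tau\le\mathbb E[|S||\Xi|]\le C\delta\rho\tau+C\rho\tau\,\mathbb P\big(|S|>\delta\rho\sqrt\tau\big)^{1/4}.$$
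So $\mathbb P(|S|>c_1\rho\sqrt\tau)\ge c_1$ for an absolute constant $c_1>0$. On the other hand, (13) and (14) give
$$\mathbb E|w_{t+\tau}-w_t+S|\le C\epsilon\rho\tau\le CK_1^{-1/2}\rho\sqrt\tau .$$
Fix $K_1$ large enough. By Markov's inequality, with probability at least $c_1/2$,
$$|w_{t+\tau}-w_t|\ge\tfrac12c_1\rho\sqrt\tau\ge\frac{c_1K_2}{2\sqrt{K_1}}\,\epsilon .$$
For large enough $K_2$, this proves (15).

**Case 2: $(\log N)/N\le\beta<K_1\epsilon^2$.** Here $\beta$ tends to zero as $N$ grows. We first show that $|\mu_t|$ is usually at least of order $s$.

Consider the angular momentum $J_t=w_t\wedge\mu_t$. Its norm is the area of the parallelogram spanned by $w_t$ and $\mu_t$. The step $w_t-w_{t-1}$ is parallel to $\mu_{t-1}$, and the gradient at $w_t$ is parallel to $w_t$. Therefore
$$J_{t-1}=w_t\wedge\mu_{t-1},\qquad J_t=w_t\wedge\big((1-\beta)\mu_{t-1}+\beta z_t\big).$$
Almost surely $J_t\ne0$ for all $t\ge1$. Let $p$ and $z_t^\perp$ be the projections of $\mu_{t-1}$ and $z_t$ onto the three-dimensional space $w_t^\perp$. For $t\ge2$,
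$$|J_t|/|J_{t-1}|=|(1-\beta)p+\beta z_t^\perp|/|p| .$$

In $\mathbb R^3$, the Laplacian of $\log|x|$ is $|x|^{-2}$. For a unit vector $e$ and a standard Brownian motion $B$, Itô's formula and Jensen's inequality give
$$\mathbb E\log|e+B_\xi|=\frac12\int_0^\xi\mathbb E|e+B_x|^{-2}dx\ge\frac12\int_0^\xi\frac{dx}{1+3x}\ge\frac18\min(\xi,1).$$
Apply this with $\xi=\beta^2/((1-\beta)|p|)^2$. Since $|p|\le|\mu_{t-1}|$,
$$\mathbb E_t\log\frac{|J_t|}{|J_{t-1}|}\ge-2\beta+\frac18\min\Big\{1,\frac{\beta^2}{|\mu_{t-1}|^2}\Big\}. \tag{16}$$

To bound the telescoped sum, let $\bar z=1+\max_{t\le N}|z_t|$. Then
$$|J_N|\le Nh(\bar z)\bar z,\qquad |J_1|=\beta h(|z_0|)|z_1^\perp|,\qquad h(\bar z)/h(|z_0|)\le\bar z/|z_0| .$$
It follows that $\mathbb E\log(|J_N|/|J_1|)\le C\log N\le C\beta N$. Summing (16) shows that, for $\delta^2\ge\beta$,
$$\sum_{t=1}^{N-1}\mathbb P(|\mu_t|\le\delta s)\le C\delta^2N .$$
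Fix an absolute $\delta\in(0,1)$ that makes the right side at most $N/4$.

Let $\tau=\lceil c_2/(s\epsilon)\rceil$, with $c_2$ to be chosen. For large $N$, we have $\tau\le2c_2/(s\epsilon)=o(N)$ and $\beta\tau\le2c_2\sqrt{K_1}$. Unrolling the momentum and summing its noise part by parts gives
$$\max_{k\le\tau}|\mu_{t+k}-\mu_t|\le\beta\tau|\mu_t|+\beta\tau\epsilon+2\beta\max_{k\le\tau}|z_{t+1}+\dots+z_{t+k}| .$$
The second term is at most $2c_2s$. By Doob's inequality, the third has conditional mean at most $8s\sqrt{\beta\tau}$.

Choose $c_2$ small in terms of $\delta$ and $K_1$. Given any history with $|\mu_t|>\delta s$, the maximum is then at most $|\mu_t|/2$ with probability at least $1/2$. On this event, (13) shows that each $u(\mu_{t+k})$ has a component of at least $\frac12h(\delta s/2)\ge\delta\rho s/4$ along $\mu_t$. Therefore
$$|w_{t+\tau}-w_t|\ge\tau\delta\rho s/4\ge c_2\delta K_2\,\epsilon/4 .$$
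For large enough $K_2$, this proves (15) in the second case as well.

The constants are chosen in the order $K_1,\delta,c_2,K_2,c_*$, and then $N_0(\kappa)$. In every case, one of the two objectives has $\mathrm{Err}_N\ge c\epsilon=c\,c_*^{1/4}\kappa^{1/8}N^{-1/4}$. ∎
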